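# Endurance SPoRt: The Stretched-Exponential Cost of Certifying Task Policies in Model-Free RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Before deploying a fine-tuned policy, we would like to certify it using only rollouts of a trusted base policy. SPoRt does this when the policy ratio is at most $\alpha$, at a cost of order $\alpha^T$ rollouts for episodes of length $T$. We determine how far this cost can be reduced when each episode has an arbitrary fixed context and the rest of the state forgets its past at a geometric rate $\lambda\in(0,1)$. For the time-bounded reach-avoid property, the optimal number of rollouts is
$$\exp\big(\tilde\Theta(T^{\kappa})\big),\qquad \kappa=\frac{\ln\alpha}{2\ln\alpha+\ln(1/\lambda)}<\frac12 .$$
For every fixed Linear Temporal Logic property, $\exp(\tilde O(\sqrt T))$ rollouts suffice, and one fixed formula needs $\exp(\tilde\Omega(\sqrt T))$ even if actions never affect the state. The lower bounds apply to every certification method, and hold with a base policy whose violation probability is at most $\alpha^{-T}$.

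## 1 Introduction

Reinforcement Learning (RL) is often used to adapt a working controller to a new task. In safety-critical applications the adapted policy should be certified before it is run, so the evidence must come from the original controller. The requirement to be certified usually concerns the whole episode, and can be written in Linear Temporal Logic (LTL).

SPoRt [Cloete et al., 2025] provides such a certificate without a model. If $\pi_{\rm task}\le\alpha\,\pi_{\rm base}$ at every state, the violation probabilities satisfy $\epsilon_{\rm task}\le\alpha^T\epsilon_{\rm base}$, and $\epsilon_{\rm base}$ is bounded from sampled rollouts, called scenarios. A useful certificate therefore takes at least of order $\alpha^T$ scenarios. Its authors identify this growth as the main limitation of their method.

Off-policy evaluation meets the same growth, known there as the curse of horizon [Liu et al., 2018]. It can be avoided when occupancy ratios can be learned, while exponential lower bounds were recently proved for history-dependent logging policies [Jajoo, 2026; Wang, 2026]. The closest setting to ours is that of Hu and Wager [2023], who assume only a bounded policy ratio and mixing within each unit, and obtain polynomial minimax rates for average rewards. Their result does not cover temporal properties, because a monitor for the property remembers its verdict and does not mix.

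When actions have no lasting effect, a base rollout resembles a task rollout with randomly erased steps. Estimating the probability of one string from erased samples is lossy population recovery [Dvir et al., 2012]. Its cost is independent of the length $T$, whereas with bit flips in place of erasures it is $\exp(\Theta(T^{1/3}))$ [Polyanskiy et al., 2017]. These results cover neither dynamics nor general formulae. To our knowledge, no subexponential upper bound or superpolynomial lower bound was known for the problem studied here.

Our contributions are as follows:

1. An estimator that transfers statistics of a trace from the base policy to the task policy, using only labels and policy ratios (Section 4).
2. Matching bounds for reach-avoid, the property in SPoRt's case study, with an exponent that varies continuously with $\alpha$ and $\lambda$ (Section 5).
3. Matching bounds for the hardest LTL formula (Section 6).
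4. A way to certify an entire training run from one batch of scenarios (Section 7).

Section 3 shows why our assumptions are needed. The appendices contain all proofs.

## 2 Models, Policies and Certificates

We consider an episodic Markov Decision Process (MDP) on standard Borel spaces, with state $s_t=(c,t,y_t)$ for $t\in[T]=\{1,\dots,T\}$ and $T\ge2$. The pair $(c,y_1)$ is drawn at the start of the episode. The *context* $c$ then stays fixed. It may describe an obstacle layout, or the whole path of a process that the agent cannot influence.

At time $t$ the agent draws $a_t\sim\pi(\cdot|s_t)$ and observes a label $\ell_t$, a set of atomic propositions determined by $(s_t,a_t)$. The state moves to $y_{t+1}\sim p(\cdot|s_t,a_t)$. The initial distribution, the labelling and $p$ are unknown.

The *trace* is $\tau=\ell_1\cdots\ell_T$, and formulae have their finite-trace semantics. We write $\epsilon_{\rm base}$ and $\epsilon_{\rm task}$ for the probability that $\tau\not\models\varphi$ under each policy. Both policies are known, and $\pi_{\rm task}(\cdot|s)\le\alpha\,\pi_{\rm base}(\cdot|s)$ for all $s$, where $\alpha>1$.

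### 2.1 Environments That Forget

**Assumption 1 ($\lambda$-forgetting).** For a known $\lambda\in[0,1]$ and an unknown probability kernel $\nu$,
$$p(\cdot|c,t,y,a)\ \ge\ (1-\lambda)\,\nu(\cdot|c,t)\qquad\text{for all }c,t,y,a .$$

This is Doeblin's condition within each context, and it becomes weaker as $\lambda$ grows. Every MDP satisfies it with $\lambda=1$. If $y_{t+1}$ is a bounded function of $(s_t,a_t)$ plus fixed nondegenerate Gaussian noise, it holds with some $\lambda<1$. At $\lambda=0$, actions affect labels but not states.

### 2.2 The Cost of a Certificate

**Definition 1.** The *scenario complexity* $N^*$ of $(\varphi,T,\alpha,\lambda)$ is the least $N$ with the following property. For all state and action spaces and every pair of policies with ratio at most $\alpha$, some test on $N$ independent base rollouts succeeds in every $\lambda$-forgetting environment. Success means accepting with probability at least $2/3$ if $\epsilon_{\rm task}\le0.1$, and rejecting with probability at least $2/3$ if $\epsilon_{\rm task}\ge0.5$.

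The test sees all contexts, states, actions and labels. Our upper bounds solve a harder problem, since they estimate $\epsilon_{\rm task}$ to any accuracy $\eta\in(0,1)$ with any confidence $1-\beta$. Constants $C$ and asymptotic notation may depend on $\alpha$, $\lambda$ and $\varphi$. A tilde hides powers of $\ln T$.

## 3 When the Factor $\alpha^T$ Is Unavoidable

Importance sampling has variance at most $\alpha^T$, so $N^*=O(\alpha^T)$ always. On traces of length $T$, time-bounded reach-avoid is $\varphi_{\rm ra}=\neg h\,\mathbf U\,g$, where $g$ denotes the goal and $h$ the hazard.

**Theorem 1.** *We have $N^*\ge\alpha^T/3$ in each of the following cases:*

1. *$\varphi=\varphi_{\rm ra}$ and $\lambda=1$.*
2. *$\varphi=\varphi_{\rm ra}$ and $\lambda=0$, but each rollout is stopped when it first meets the goal or the hazard.*
3. *$\lambda=0$ and $\varphi$ is the regular property "$g$ occurs, or $h$ occurs an even number of times".*

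These are elementary forms of the curse of horizon. They show that an improvement must use forgetting, must use the structure of LTL, and must let scenarios continue after their verdict is known. SPoRt's experiments end each episode at that point.

## 4 Data-Driven Estimation of Local Statistics

Given a base rollout, *mark* step $t$ with probability $\pi_{\rm task}(a_t|s_t)/(\alpha\,\pi_{\rm base}(a_t|s_t))$. This is rejection sampling. The marked set $S\subseteq[T]$ contains each time independently with probability $1/\alpha$, and marked actions follow $\pi_{\rm task}$.

Assume $\lambda<1$, and let $w$ be the least positive integer with $T\lambda^w\le1$. Fix an integer $L\in[1,w]$. The *window* of $t$ is $\{t-L+1,\dots,t\}\cap[T]$, and $t$ is a *probe* if its window lies in $S$. At a probe the rollout has just followed the task policy throughout the window, so its label is usually one that the task policy would have produced. The expected number of exceptions will be at most
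$$\zeta=T(\lambda/\alpha)^L .$$

**Definition 2.** A function $\Psi(\tau,S)$ is *$(d,\Lambda)$-local*, for $d,\Lambda\ge1$, if it is a finite sum $\sum_k\Psi_k$ with $\sum_k\sup|\Psi_k|\le\Lambda$, where each $\Psi_k$ is determined by $S$, the labels at all probes, and the labels at a fixed set of at most $d$ times.

Divide $[T]$ into consecutive *blocks* of length $w$, the last possibly shorter. For a set $V$ of blocks, let $\bar V$ be their union.

> **Algorithm 1: Probed extrapolation**
>
> **Input:** $N$ base rollouts, a statistic $\Psi$, an order $D$.
>
> 1. For each rollout, with trace $\tau$, draw the marks $S$. Draw also an independent set $S'$ with the same law as $S$.
> 2. For each set $V$ of at most $D$ blocks, compute
> $$Z_V=\alpha^{|\bar V|}\,\mathbf 1[\bar V\subseteq S]\;\Psi\big(\tau,\ (S\setminus\bar V)\cup(S'\cap\bar V)\big).$$
> 3. Compute $Z=\sum_{|U|\le D}\sum_{V\subseteq U}(-1)^{|U\setminus V|}Z_V$, where $U$ ranges over sets of blocks.
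> 4. Return the average of $Z$ over the rollouts.

**Theorem 2.** *Let $\Psi$ be $(d,\Lambda)$-local, and let $\tau^{\rm task}$ be a task trace independent of $S$. For a suitable $D$, Algorithm 1 estimates $\mathbb E\,\Psi(\tau^{\rm task},S)$ within $\eta$, with confidence $1-\beta$, from at most*
$$\ln(2/\beta)\;T^{\,C(d+\zeta+\ln(\Lambda/\eta))}$$
*scenarios.*

Truncated inclusion–exclusion, as in step 3, is used by Cortez-Rodriguez et al. [2023] for causal effects with low-order interactions. The probes are the new ingredient. A statistic may read all of them, about $T\alpha^{-L}$ labels, and pay only for the roughly $\zeta$ unreliable ones. The algorithm never needs to know which these are.

## 5 Going the Distance: Reach-Avoid

Let $\kappa=\ln\alpha/\ln(\alpha^2/\lambda)$, with $\kappa=0$ when $\lambda=0$.

**Theorem 3.** *For $\varphi_{\rm ra}$ and $\lambda<1$, we can estimate $\epsilon_{\rm task}$ within $\eta$, with confidence $1-\beta$, from at most*
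$$\ln(2/\beta)\,\exp\!\big(C\,T^{\kappa}\ln^6(9T/\eta)\big)$$
*scenarios.*

**Theorem 4.** *For $\varphi_{\rm ra}$, $0<\lambda<1$ and all sufficiently large $T$,*
$$N^*\ge\exp\!\big(C^{-1}(T/\ln T)^{\kappa}\big).$$
*This holds with state-independent policies, a single bit $y_t$, and $\epsilon_{\rm base}\le\alpha^{-T}$.*

The exponent has an informal explanation. Suppose that the goal is reached only after $L$ consecutive task-like actions. The base policy notices each such opportunity with probability about $\alpha^{-L}$, and forgetting leaves room for about $T\lambda^L$ of them in an episode. Deciding whether an episode has any opportunity costs roughly $\exp(\min\{\alpha^L,\sqrt{T\lambda^L}\})$ scenarios. The hardest delay makes the two terms equal, and both are then $T^\kappa$.

## 6 Certificates for General LTL Properties

**Theorem 5.** *For every LTL formula $\varphi$ and every $\lambda<1$, we can estimate $\epsilon_{\rm task}$ within $\eta$, with confidence $1-\beta$, from at most*
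$$\ln(2/\beta)\,\exp\!\big(C\sqrt T\,\ln^C(9T/\eta)\big)$$
*scenarios.*

The proof applies Theorem 2 to a polynomial obtained from the quantum query algorithm of Aaronson et al. [2019] for star-free languages. The certificate itself is classical.

For the lower bound, consider
$$\varphi^*=\mathbf F\Big(\mathsf{open}\wedge\big((\mathsf{req}\to(\neg\mathsf{due}\ \mathbf U\ \mathsf{ack}))\ \mathbf U\ \mathsf{close}\big)\Big).$$
It asks for a session in which every request is acknowledged by its deadline.

**Theorem 6.** *For $\varphi^*$, every $\alpha>1$, every $\lambda\in[0,1]$ and all sufficiently large $T$,*
$$N^*\ge\exp\!\big(\sqrt T/\ln^C T\big).$$
*This holds with state-independent policies, actions that never affect the state, and $\epsilon_{\rm base}\le\alpha^{-T}$.*

## 7 Training for Tasks, From One Batch of Scenarios

Consider a training algorithm whose deployed policies all have ratio at most $\alpha$, such as SPoRt's Projected PPO. Collect the scenarios of Theorem 3 or 5 once, and keep them separate from training. Before each deployment, compute the estimate $\hat\epsilon$ for the proposed policy. Deploy it if $\hat\epsilon+\eta\le\epsilon_{\max}$, and otherwise end training.

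**Corollary 1.** *With confidence $1-\beta$, every deployed policy has violation probability at most $\epsilon_{\max}$, however long training lasts.*

## 8 The Scoreboard: Results and Discussion

The table gives $\ln N^*$ for fixed $\alpha>1$.

| Property | $\lambda=0$ | $0<\lambda<1$ | $\lambda=1$ |
|---|---|---|---|
| Reach-avoid | $O(\ln^6T)$ | $\tilde\Theta(T^\kappa)$ | $\Theta(T)$ |
| Hardest LTL formula | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(\sqrt T)$ | $\Theta(T)$ |
| Hardest regular property | $\Theta(T)$ | $\Theta(T)$ | $\Theta(T)$ |

Any fixed amount of forgetting makes every LTL certificate subexponential. However, any fixed amount of memory already makes reach-avoid superpolynomial, in contrast with average rewards. For example, with $\lambda=1/2$ we have $\kappa=1/3$ at $\alpha=2$ and $\kappa\approx0.12$ at $\alpha=1.12$.

The approximate degree of a property does not determine its cost. Both $\varphi_{\rm ra}$ and $\varphi^*$ have approximate degree $\tilde\Theta(\sqrt T)$, yet their exponents differ for every $\lambda<1$.

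## 9 Limits to Endurance

The results are asymptotic and the constants are large. We claim no numerical gain at the horizon $T=21$ of SPoRt's experiments, and we do not address running time. Our certificate is computed for each proposed policy, whereas SPoRt's covers all feasible policies at once.

The lower bounds use many contexts and uniform action distributions. The upper bounds cover Gaussian policies, but the best exponent for that subclass may be smaller.

## 10 Conclusions

We have determined the logarithm of the number of base rollouts needed to certify a task policy in a forgetting environment, up to powers of $\ln T$. It is $T^\kappa$ for reach-avoid and $\sqrt T$ for the hardest LTL formula, in place of SPoRt's $T$. Finding the exponent of each individual formula remains open.

# Appendices

## A Tools for the Lower Bounds

In every lower bound, $\pi_{\rm base}$ is uniform on $[0,1]$ and $\pi_{\rm task}$ is uniform on $[0,1/\alpha]$. We call an action *nominal* if it lies in $[0,1/\alpha]$. In each construction, any non-nominal action causes the property to hold, so $\epsilon_{\rm base}\le\alpha^{-T}$.

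The first lemma is Le Cam's method, arranged so that the context can be observed.

**Lemma 1.** *Let each element of a finite set of secrets specify a $\lambda$-forgetting environment without context. Suppose that the mean of $\epsilon_{\rm task}$ is below $0.1$ under one prior on secrets and above $0.5$ under another. Suppose also that the two laws of a single base rollout, with the secret hidden, are within total variation distance $\Delta$. Then $N^*\ge1/(3\Delta)$.*

*Proof.* Let the context be uniform on $[m]$. Build an environment by giving each context an independent secret from one of the priors, and let $m\to\infty$ with $N$ fixed.

By the law of large numbers, with probability $1-o(1)$ the environment has $\epsilon_{\rm task}\le0.1$ under the first prior and $\epsilon_{\rm task}\ge0.5$ under the second. The two acceptance probabilities of a successful test therefore differ by at least $1/3-o(1)$.

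With probability $1-o(1)$ the $N$ observed contexts are distinct. Given distinct contexts, the rollouts are independent and have the stated laws. The acceptance probabilities therefore differ by at most $N\Delta+o(1)$. ∎

The next lemma is a variant of the dual polynomial of Špalek [2008].

**Lemma 2.** *For every integer $r\ge1$ there are random integers $J,J'\in[0,4r^2]$ with equal moments up to order $r$, such that $\mathbb P(J=0)>1/2$ and $J'\ge1$.*

*Proof.* Let $\mathcal X=\{0,1\}\cup\{4j^2:j\in[r]\}$ and $\psi(x)=1/\prod_{x'\in\mathcal X\setminus\{x\}}(x-x')$. These are divided-difference weights on $r+2$ nodes, so $\sum_x\psi(x)x^i=0$ for $0\le i\le r$.

Split $\psi$ by sign and normalize the two parts, which have equal mass. Let $J$ follow the part containing $0$, and let $J'$ follow the other. The signs of $\psi(0)$ and $\psi(1)$ are opposite. Since $\prod_{i\in[r]\setminus\{j\}}|j^2-i^2|=(r-j)!\,(r+j)!/(2j^2)$, we have
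$$\frac{|\psi(4j^2)|}{|\psi(0)|}=\frac{2}{4j^2-1}\cdot\frac{(r!)^2}{(r-j)!\,(r+j)!}\le\frac1{2j-1}-\frac1{2j+1}.$$
These ratios sum to less than $1$, so $\mathbb P(J=0)>1/2$. ∎

We use these variables to hide bits, following the bounded-indistinguishability idea of Bogdanov et al. [2016].

**Lemma 3.** *Let an episode have $n=4r^2$ stages. Suppose that, given $z\in\{0,1\}^n$, the stage observations are independent with laws $Q_{z_i}$, and that $\mathrm{TV}(Q_0,Q_1)\le\gamma\le1$. Draw $z$ uniformly among strings of weight $J$, or of weight $J'$. The two resulting laws of the observations are within total variation distance $(4er\gamma)^{r+1}$.*

*Proof.* Write $Q_b=(1-\gamma)R+\gamma R_b$ for $b\in\{0,1\}$. Call a stage *exposed* if it uses the second component. The set $I$ of exposed stages is independent of $z$, and given $I$ the observations depend only on $z_I$.

For a uniform string of weight $j$, a given pattern on $I$ with $k$ ones has probability $(j)_k(n-j)_{|I|-k}/(n)_{|I|}$, in falling-factorial notation. This is a polynomial in $j$ of degree at most $|I|$. Hence the two laws agree whenever $|I|\le r$. Finally,
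$$\mathbb P(|I|>r)\le\binom{n}{r+1}\gamma^{r+1}\le(4er\gamma)^{r+1}.\qquad∎$$

When the stages do not fill the episode, the remaining steps ignore the secret and give the empty label to nominal actions.

## B Proofs of Theorems

### B.1 Proof of Theorem 1

For case 2, let the first environment emit $g$ exactly at non-nominal actions. Let the second also emit $g$ at time $T$, whatever the action. Neither emits $h$. Their values of $\epsilon_{\rm task}$ are $1$ and $0$. The stopped rollouts differ only if all $T$ actions are nominal, so $\Delta=\alpha^{-T}$.

For case 1, modify both environments so that a non-nominal action leads to an absorbing state that always emits $g$. The full rollouts then differ only if all actions are nominal.

For case 3, let the secret $z\in\{0,1\}^T$ be uniform among strings of even weight, or of odd weight. A nominal action at time $t$ emits $h$ if $z_t=1$ and nothing otherwise. A non-nominal action emits $g$. Every proper subset of the bits is uniform under both priors, so again $\Delta\le\alpha^{-T}$.

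In each case Lemma 1 gives the result. Its proof applies unchanged to stopped rollouts. ∎

### B.2 Proof of Theorem 2

**A coupling.** Write $\pi_{\rm base}=\frac1\alpha\pi_{\rm task}+(1-\frac1\alpha)\pi_{\rm res}$. The ratio bound makes $\pi_{\rm res}$ a policy. For $A\subseteq[T]$, let $\tau^A$ be the trace obtained by using $\pi_{\rm task}$ on $A$ and $\pi_{\rm res}$ elsewhere.

We construct all the $\tau^A$ together. They share $(c,y_1)$ and the random seeds used at each step. They also share independent coins that make each time $t\ge2$ *fresh* with probability $1-\lambda$. At a fresh time, all copies receive the same $y_t\sim\nu(\cdot|c,t-1)$. At other times they use the residual kernel $(p-(1-\lambda)\nu)/\lambda$. Time $1$ is always fresh.

Let $f(t)$ be the last fresh time up to and including $t$. For fixed shared randomness,
$$\text{the label of }\tau^A\text{ at time }t\text{ depends on }A\text{ only through }A\cap[f(t),t].\tag{1}$$

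A step is marked with probability $1/\alpha$ whatever the history, so the marks can be drawn in advance. A marked base trace thus has the law of $(\tau^S,S)$, with $S$ independent of the shared randomness.

**The mean of the estimator.** Number the blocks $1,\dots,n$. For $U\subseteq[n]$, define
$$H(U)=\Psi(\tau^{S\cup\bar U},S),\qquad \hat H(U)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}H(V).$$
The target is $\mathbb EH([n])$, and $H([n])=\sum_U\hat H(U)$.

The event $\bar V\subseteq S$ has probability $\alpha^{-|\bar V|}$. Conditional on it, the set $S''=(S\setminus\bar V)\cup(S'\cap\bar V)$ has the unconditional law of $S$, and $S=S''\cup\bar V$. Therefore $\mathbb EZ_V=\mathbb EH(V)$. With $\|H\|=\sum_U2^{|U|}|\hat H(U)|$, it follows that
$$|\mathbb EZ-\mathbb EH([n])|\le\mathbb E\sum_{|U|>D}|\hat H(U)|\le2^{-D}\,\mathbb E\|H\|.\tag{2}$$

**Bounding the norm.** Suppose that a function $G(U)$ depends only on $U\cap W$. Then $\hat G(U)=0$ unless $U\subseteq W$, and $|\hat G(U)|\le2^{|U|}\sup|G|$. Hence $\|G\|\le5^{|W|}\sup|G|$.

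Call a block other than the last *bad* if it contains no fresh time. Call a probe *stale* if its window contains no fresh time. Let $B$ count the bad blocks, and let $X$ count the blocks that contain a stale probe. By (1), the trace $\tau^{S\cup\bar U}$ has two properties:

- Its label at a probe that is not stale does not depend on $U$.
- Its labels in block $i$ depend on $U$ only through block $i$, the last earlier block containing a fresh time (if $i>1$), and the bad blocks.

Each function $U\mapsto\Psi_k(\tau^{S\cup\bar U},S)$ therefore depends on at most $2d+2X+B$ blocks. Summing over $k$ gives
$$\|H\|\le\Lambda\,5^{2d+2X+B}.$$

The variable $B$ is a sum of independent indicators, with $\mathbb EB\le T\lambda^w\le1$. A given time is a stale probe with probability at most $(\lambda/\alpha)^L$, so $\mathbb EX\le\zeta$. Since $L\le w$, whether block $i$ contains a stale probe depends only on the marks and coins of blocks $i-1$ and $i$. Thus the contributions to $X$ from even blocks and from odd blocks are each sums of independent indicators.

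Any sum $Y$ of independent indicators satisfies $\mathbb E\theta^Y\le e^{\theta\,\mathbb EY}$ for $\theta\ge1$. Hölder's inequality with three factors now gives
$$\mathbb E\|H\|\le\Lambda\,25^d\exp\!\big(5^6(\zeta+1)\big)=:\Gamma .$$

**Choosing $D$ and $N$.** Take $D=\lceil\log_2(2\Gamma/\eta)\rceil$, which is $O(d+\zeta+\ln(\Lambda/\eta))$. By (2), the bias is at most $\eta/2$.

The sum defining $Z$ has at most $\sum_{j\le D}(2n)^j\le(3T)^D$ terms, so $|Z|\le\Lambda(3T\alpha^w)^D$. By Hoeffding's inequality,
$$N=\big\lceil8\Lambda^2(3T\alpha^w)^{2D}\eta^{-2}\ln(2/\beta)\big\rceil$$
scenarios give sampling error at most $\eta/2$ with confidence $1-\beta$. Since $\alpha^w=T^{O(1)}$, this has the stated form. ∎

### B.3 Proof of Theorem 3

Let $L$ be the least positive integer with $T(\lambda/\alpha^2)^L\le1$. Then $L\le w=O(\ln T)$ and $\zeta\le\alpha^L\le\alpha T^\kappa$.

Let $g_t$ indicate that $g\in\ell_t$. Let $x_t$ indicate that $\ell_t$ contains $g$ or $h$, and put $k_t=\sum_{j<t}x_j$. Then
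$$\mathbf 1[\tau\models\varphi_{\rm ra}]=\sum_tg_t\,\mathbf 1[k_t=0].$$
We suppress small positive values of $k_t$ with a Chebyshev polynomial, as in Nisan and Szegedy [1994], and large values with probes.

**The statistic.** Let $\mathcal C_r$ be the Chebyshev polynomial of degree $r$, and set
$$u=\ln(9T/\eta),\quad K=(3u^2L\alpha^L)^2,\quad r=\lceil u\sqrt K\rceil,\quad P(k)=\frac{\mathcal C_r\big(1+2(1-k)/K\big)}{\mathcal C_r(1+2/K)}.$$
The denominator is at least $\frac12(1+2/\sqrt K)^r\ge\frac12e^{u}$, and $|\mathcal C_r|\le1$ on $[-1,1]$. Hence $P(0)=1$, and $|P(k)|\le\eta/(4T)$ for $1\le k\le K$.

Let $\chi_t$ indicate that no probe $j<t$ has $x_j=1$, and define
$$\Psi(\tau,S)=\sum_tg_t\,\chi_t\,P(k_t).$$

The absolute coefficients of $\mathcal C_r$ sum to at most $3^r$. Its argument is an affine function of the $x_j$ whose absolute coefficients sum to at most $3T$. So $P(k_t)$ expands into monomials of degree at most $r$ with total absolute coefficient at most $(9T)^r$. Thus $\Psi$ is $(r+1,\Lambda)$-local with $\Lambda=T(9T)^r$, and
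$$\ln(4\Lambda/\eta)\le(r+1)u\le3u^2\sqrt K=\frac{K}{L\alpha^L}.\tag{3}$$

**Its accuracy.** Fix a trace and average over an independent $S$. The terms with $k_t=0$ have $\chi_t=1$ and sum to $\mathbf 1[\tau\models\varphi_{\rm ra}]$. The terms with $1\le k_t\le K$ contribute at most $\eta/4$ in absolute value.

Suppose $k_t>K$. Among the times $j<t$ with $x_j=1$, take the first and every $L$-th one after it. This gives at least $K/L$ times with disjoint windows. They are probes independently, each with probability at least $\alpha^{-L}$, so $\mathbb E\chi_t\le\exp(-K/(L\alpha^L))$. By (3), all terms with $k_t>K$ together contribute at most $\eta/4$ in expected absolute value.

Therefore $\mathbb E\Psi(\tau^{\rm task},S)$ is within $\eta/2$ of $1-\epsilon_{\rm task}$. Apply Theorem 2 with accuracy $\eta/2$. Since
$$r+1+\zeta+\ln(2\Lambda/\eta)=O(u^4L\alpha^L)=O(T^\kappa u^5),$$
the number of scenarios is at most $\ln(2/\beta)\exp(CT^\kappa u^6)$. ∎

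### B.4 Proof of Theorem 4

Let $L$ be the largest integer with $L(\alpha^2/\lambda)^L\le T$, and set
$$r=\lfloor\alpha^L/128\rfloor,\qquad M=\lceil3\lambda^{1-L}\rceil\le4\lambda^{1-L}.$$
For large $T$ we have $r\ge1$. The episode has $4r^2$ stages, each made of $M$ *trials* of $L$ steps. They fit because $4r^2ML\le L(\alpha^2/\lambda)^L\le T$. The secret is a string $z$ with one bit per stage.

**The environment.** Each trial starts with $y=1$. Within a trial, the next state is $1$ with probability $\lambda$ if the current state is $1$ and the action is nominal. In all other cases it is $0$. The environment is $\lambda$-forgetting, with $\nu$ the point mass at $0$ inside a trial and at $1$ between trials.

A trial is *completed* if its last step has $y=1$ and a nominal action. That step emits $g$ if the bit of its stage is $1$. Every non-nominal action also emits $g$. All other labels are empty.

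**The task policy.** It completes trials independently with probability $\lambda^{L-1}$. If $z=0$, it violates the property surely. If $z\ne0$, it does so with probability at most $(1-\lambda^{L-1})^M\le e^{-3}$. Under the priors of Lemma 3, the mean of $\epsilon_{\rm task}$ is therefore above $0.5$ for weight $J$ and below $0.1$ for weight $J'$.

**The base policy.** Given $z$, the stages are independent. Run one stage with the same actions and transitions under both values of its bit. The observations differ only if some trial is completed, which has probability at most $M\lambda^{L-1}\alpha^{-L}\le4\alpha^{-L}=:\gamma$.

Since $4er\gamma\le e/8<1/e$, Lemmas 3 and 1 give
$$N^*\ge\tfrac13e^{r+1}\ge\tfrac13\exp(\alpha^L/128).$$
By maximality of $L$, we have $\alpha^{L+1}>(T/(L+1))^\kappa$. As $L=O(\ln T)$, the theorem follows. ∎

### B.5 Proof of Theorem 5

We use three published results:

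- First-order definable languages of finite words, which include those defined by LTL formulae, are star-free [McNaughton and Papert, 1971].
- Membership of a word of length $T$ in a fixed star-free language can be decided with error at most $1/3$ using $\tilde O(\sqrt T)$ quantum queries [Aaronson et al., 2019].
- The acceptance probability of a quantum algorithm making $q$ queries is a polynomial of degree at most $2q$ in the input bits [Beals et al., 2001].

Repeat the algorithm $O(\ln(2/\eta))$ times and take a majority vote. This gives a function $P$ from traces to $[0,1]$ with $|P(\tau)-\mathbf 1[\tau\models\varphi]|\le\eta/2$. It is a sum of functions that each read at most $d=O(\sqrt T\ln^C(9T/\eta))$ labels.

Let $\tau_I$ be $\tau$ with the labels outside $I$ made empty. For $A\subseteq[T]$, put
$$P_A(\tau)=\sum_{I\subseteq A}(-1)^{|A\setminus I|}P(\tau_I).$$
Then $P=\sum_AP_A$. Each $P_A$ reads only the labels in $A$, is bounded by $2^{|A|}$, and vanishes if $|A|>d$. So $P$ is $(d,(3T)^d)$-local. Apply Theorem 2 with accuracy $\eta/2$ and $L=w$, for which $\zeta\le1$. ∎

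### B.6 Proof of Theorem 6

It suffices to take $\lambda=0$, with no state other than the context and the time. We construct a stage of polylogarithmic length whose bit determines the task policy's outcome but is almost invisible to the base policy. The inner step is a moment-matching argument in the spirit of noisy population recovery [Polyanskiy et al., 2017]. Amplifying a one-sided gap by a disjunction follows an idea in Sherstov [2014].

Let $q=\lceil\log_2T\rceil$. Let $b$ be the least integer with
$$64q^6\Big(\frac{1+1/\alpha}{2}\Big)^b\le1,$$
and put $K=2^b$. Then $K\ge64q^6$ and $K=q^{O(1)}$.

**Sessions.** A session has a secret $K\times b$ array of bits. Under nominal actions it emits $\{\mathsf{open}\}$, then $K$ rows of $b$ labels, then $\{\mathsf{close}\}$. In each row the first label contains $\mathsf{req}$, the last contains $\mathsf{due}$, and a label contains $\mathsf{ack}$ exactly when its secret bit is $1$.

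A non-nominal action replaces the current label by $\{\mathsf{open},\mathsf{close}\}$, which makes $\varphi^*$ hold. Call a session *clean* if its array has no zero row. The task policy satisfies $\varphi^*$ exactly when some session is clean.

For $0\le j\le4q^2$, define a law $\mathcal D_j$ on arrays. Independently, each row is set to zero with probability $\theta_j=jq/K$, and is otherwise uniform. Then
$$\mathcal D_0(\text{clean})=(1-1/K)^K\ge\tfrac14,\qquad \mathcal D_j(\text{clean})\le(1-q/K)^K\le e^{-q}\quad(j\ge1).$$
Take $J,J'$ from Lemma 2 with order $q$, and form the mixtures $\mathcal D=\mathbb E\mathcal D_J$ and $\mathcal D'=\mathbb E\mathcal D_{J'}$. A session is clean with probability above $1/8$ under $\mathcal D$, and at most $e^{-q}$ under $\mathcal D'$.

**What the base policy sees.** It sees each secret bit independently with probability $1/\alpha$. Let $R$ and $R_0$ be the laws of its observation of a uniform row and of a zero row, and let $v=dR_0/dR-1$. For one bit, the likelihood ratio is $1$ if the bit is unseen, $2$ if it is seen to be $0$, and $0$ otherwise. Hence
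$$\mathbb E_Rv=0,\qquad\mathbb E_Rv^2=(1+1/\alpha)^b-1.$$

Under $\mathcal D_j$, the observation of the array has density $\prod_{i=1}^K(1+\theta_jv_i)$ with respect to $R^{\otimes K}$. The products $\prod_{i\in I}v_i$, for $I\subseteq[K]$, are orthogonal. The moments of $\theta_J$ and $\theta_{J'}$ agree up to order $q$, and both variables lie in $[0,4q^3/K]$. The squared $L^2$ distance between the two mixture densities is therefore at most
$$\sum_{i>q}K^i\Big(\frac{4q^3}{K}\Big)^{2i}(1+1/\alpha)^{bi}\le\sum_{i>q}4^{-i}\le4^{-q}.$$
So the observations of a session under $\mathcal D$ and $\mathcal D'$ are within total variation distance $2^{-q}$.

**Stages.** A stage consists of $8q$ sessions.

- For stage bit $1$, draw the sessions independently from $\mathcal D$ and condition on at least one being clean. This excludes probability at most $(7/8)^{8q}\le e^{-q}$.
- For stage bit $0$, draw them independently from $\mathcal D'$ and condition on none being clean. This excludes probability at most $8qe^{-q}$.

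Conditioning changes a law in total variation by the excluded probability. The two laws of a stage observation are therefore within
$$8q\,2^{-q}+(8q+1)e^{-q}\le17q/T=:\gamma .$$

**The episode.** A stage has length $\sigma=8q(Kb+2)=(\ln T)^{O(1)}$. Use $4r^2$ stages, where $r=\lfloor\frac12\sqrt{T/\sigma}\rfloor$. Draw their bits $z$ as in Lemma 3, now with order $r$, and draw the stage secrets independently given $z$.

The task policy violates $\varphi^*$ exactly when $z=0$. This has probability above $1/2$ under one prior and probability $0$ under the other. For large $T$ we have $4er\gamma\le1/e$, so Lemmas 3 and 1 give
$$N^*\ge\tfrac13e^{r+1}\ge\exp(\sqrt T/\ln^CT).\qquad∎$$

### B.7 Proof of Corollary 1

This is the standard fixed-sequence testing argument. Consider the training run with all checks removed. It is independent of the scenarios, and it agrees with the checked run until that run ends.

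Condition on the unchecked run. If none of its policies has violation probability above $\epsilon_{\max}$, there is nothing to prove. Otherwise, consider the first that does. The checked run can deploy an unsafe policy only if this one passes its check. That requires an estimation error greater than $\eta$, which has probability at most $\beta$. ∎
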